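\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\reals}{\mathbb R}
\newcommand{\ints}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\fr}[1]{\langle #1\rangle}

\title{The effective dimension of polynomial phase signals of growing order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial phase signal of order $m$ has $m+1$ coefficients, and for fixed $m$ least squares phase unwrapping behaves like a regression on $m+1$ variables. We study how far this extends when $m$ grows with the number of samples $N$. Put $\tau=(m+1)/\log N$ and $D=m+1+\frac{\pi^2}{4}\tau^2\log^+\tau$. Suppose that $m\le N^{o(1)}$ and that the noise is independent, with a fixed distribution satisfying regularity conditions. We show that $D$ replaces $m+1$, both in the asymptotic squared error of the phase fitted by unwrapping and in a lower bound valid for every estimator. In Gaussian noise we obtain the minimax error with its constant, and within this range of orders the Cram\'er--Rao bound is asymptotically attainable exactly when $m=o(\log^2N/\log\log N)$. The minimax error remains of order $D$ for $m\le N^{c_0}$, where $c_0>0$ is an absolute constant. The extra dimensions come from near aliases associated with prime periods.
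\end{abstract}

\noindent\emph{Keywords:} polynomial phase signals, phase unwrapping, minimax lower bounds, cyclotomic polynomials.

\section{Introduction}

The phase of a radar or sonar return is often modelled by a polynomial, and a longer or more complicated motion calls for a polynomial of higher order. In ordinary regression each additional coefficient adds a fixed amount to the total squared error of the fit. This paper asks what an additional coefficient costs when the polynomial is seen only modulo one.

Let $y$ be a real polynomial of order at most $m$, let $j=\sqrt{-1}$, and suppose that we observe
\begin{equation}\label{eq:model}
Y_n=e^{2\pi jy(n)}Z_n,\qquad n=1,\dots,N,
\end{equation}
where the $Z_n$ are independent and identically distributed nonzero complex random variables. This includes a signal of amplitude $\rho$ in additive circularly symmetric noise. The quality of an estimate $\widehat y_1,\dots,\widehat y_N$ of the phase is measured by
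\begin{equation}\label{eq:loss}
\sum_{n=1}^N\fr{\widehat y_n-y(n)}^2,
\end{equation}
where $\fr x$ is the representative of $x$ modulo one in $[-\frac12,\frac12)$. The Cram\'er--Rao bound for this error is $(m+1)/I$, where $I$ is the Fisher information that one sample carries about its phase (see \cite{PP} for Gaussian noise).

The case of fixed $m$ is well understood. McKilliam, Quinn, Clarkson, Moran and Vellambi \cite{MQCMV} proved strong consistency and a central limit theorem for the \emph{least squares unwrapping} (LSU) estimator. Their theorem implies that \eqref{eq:loss} converges in distribution to a multiple of a $\chi^2$ variable with $m+1$ degrees of freedom. Do, Lee and Lozano \cite{DLL} give a linear time estimator, for any set of degrees and any number of variables, that reaches the Cram\'er--Rao bound at high signal to noise ratio. They also consider the error of the reconstructed signal. Lev, Peled and Peres \cite{LPP} allow polynomial phases of arbitrary finite order, but observe an infinite sequence. We know of no earlier determination of the error when the noise is fixed and $m$ grows with $N$.

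We show that for $m\le N^{o(1)}$, under the conditions on the noise given in Section~\ref{sec:results}, the number of degrees of freedom is asymptotically
\begin{equation}\label{eq:D}
D=m+1+\frac{\pi^2}{4}\tau^2\log^+\tau,\qquad \tau=\frac{m+1}{\log N},
\end{equation}
where $\log^+\tau=\max(\log\tau,0)$. No estimator has worst case expected error below $(1-o(1))D/I$. The LSU estimator has expected error asymptotic to $D$ times the variance constant of \cite{MQCMV}, and in Gaussian noise the least squares estimator meets the lower bound. The two terms of $D$ balance when $m$ is of order $\log^2N/\log\log N$. Beyond this point the error grows roughly as the \emph{square} of the number of coefficients.

The cause is a weak form of aliasing. Exact aliases differ by an integer valued polynomial \cite{MC}. At high order there are also polynomials that are extremely close to integers at every sample without being close to an integer valued polynomial. Modulo one they form a fine mesh in a linear space of dimension about $D$, and an estimator cannot tell the mesh from the space. Most of the work lies in proving that the signals near a given one occupy essentially no further directions.

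Several ingredients are classical. The construction uses a congruence of the type studied by Fleck and Weisman \cite{We}; see also \cite{Wi,SD}. The converse uses the pigeonhole polynomials of Bloch and P\'olya \cite{BP}. It also adapts the resultant argument by which an integer polynomial of small height, with a zero of high order at $1$, is forced to have cyclotomic factors \cite{BV,Am,BM}. That argument bounds multiplicities from below, whereas we need to bound them from above, and to do so at all roots of unity together. The statistical lower bound is a periodic version of the inequality of Bobrovsky and Zakai \cite{BZ}. The upper bound follows the usual pattern for $M$-estimation in growing dimension \cite{Hu}.

Section~\ref{sec:seq} collects facts about recurrent sequences, and Section~\ref{sec:alias} describes the near aliases. The statistical theorems are stated in Section~\ref{sec:results} and proved in Sections~\ref{sec:lower} and~\ref{sec:upper}. Section~\ref{sec:class} proves the classification of near aliases on which they rest. Two technical estimates are left to the appendices.

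\section{Sequences and recurrences}\label{sec:seq}

Throughout, $N$ is sufficiently large and, unless stated otherwise, $0\le m<N$. We put
\[
\ell=\log N,\quad M=\max(m+1,\lceil\ell\rceil),\quad L=\log M,\quad \alpha=L/\ell,\quad d=M^3.
\]
Thus $M\to\infty$, and $\alpha\to0$ whenever $\log(m+1)=o(\log N)$. The symbol $o(1)$ refers to $N\to\infty$ and is uniform in $m$, except where a particular sequence $m(N)$ has been fixed. Implied constants, and the positive constants $c$ and $C$, depend at most on the noise distribution. In Sections~\ref{sec:seq}, \ref{sec:alias} and~\ref{sec:class} they are absolute.

For a sequence $u$ indexed by $\ints$, write $Su(n)=u(n+1)$, $\Delta=S-1$ and $\|u\|^2=\sum_{n=1}^N|u(n)|^2$. The \emph{restriction} of $u$ is the vector $(u(1),\dots,u(N))$. Let $\cP$ be the additive group of sequences of the form
\[
\text{(real polynomial of order at most $m$)}+\text{(integer sequence)}.
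\]
A real sequence $u$ lies in $\cP$ if and only if $\Delta^{m+1}u$ is integer valued. For the reverse implication, subtract the polynomial that interpolates $u$ at $0,\dots,m$ and run the recurrence in both directions.

Let $\Psi_q$ be the $q$th cyclotomic polynomial, of degree $\varphi(q)$. If $G=\prod_q\Psi_q^{\nu_q}$, then the solutions of $G(S)u=0$ are the sequences
\begin{equation}\label{eq:quasi}
u(n)=\sum_\zeta\zeta^nP_\zeta(n),
\end{equation}
where $\zeta$ runs over the roots of $G$ and $P_\zeta$ is a polynomial of degree less than $\nu_q$ when $\zeta$ has order $q$. Denote by $V(G)\subseteq\reals^N$ the space of restrictions of real solutions. Its dimension is $\min(\deg G,N)$.

Let $\Lambda$ be the von Mangoldt function. For $q<q'$ the cyclotomic resultants are given by \cite{Ap}
\begin{equation}\label{eq:res}
\log|\operatorname{Res}(\Psi_q,\Psi_{q'})|=
\begin{cases}\varphi(q)\Lambda(q'/q)&\text{if $q$ divides $q'$},\\0&\text{otherwise}.\end{cases}
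\end{equation}
We also use $\varphi(qr)\ge\varphi(q)\varphi(r)$ and the standard relations
\begin{equation}\label{eq:cheb}
\sum_{r|q}\Lambda(r)=\log q,\qquad
\sum_{\varphi(r)\le x}\Lambda(r)=O(x),\qquad
\sum_{r<d}\frac{\Lambda(r)}{\varphi(r)}=O(L).
\end{equation}

\begin{lemma}\label{lem:F}
There is a polynomial $F$ of degree less than $d$, with coefficients in $\{-1,0,1\}$ and $F(0)\ne0$, that is divisible by $(z-1)^{m+1}$.
\end{lemma}
\begin{proof}
The power sums of orders $0,\dots,m$ of a subset of $\{0,\dots,d-1\}$ take at most $(d+1)^{M^2}<2^d$ joint values. So two distinct subsets have the same power sums. Subtract their generating polynomials and divide by a power of $z$.
\end{proof}

The next lemma says that the terms of \eqref{eq:quasi} cannot cancel over a long interval.

\begin{lemma}\label{lem:orth}
Let $u$ have the form \eqref{eq:quasi}, with at most $d$ distinct roots of unity, each of order at most $d$, and with $\deg P_\zeta<d$. Let $J=\{a,\dots,b\}$ have $|J|\ge192d^8$ elements, and put $A=\max_\zeta\max_{[a-1,b+1]}|P_\zeta|$. Then
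\[
A\le 8d\,|J|^{-1/2}\Big(\sum_{n\in J}|u(n)|^2\Big)^{1/2}.
\]
Moreover $|u|\le dA$ and $|P_\zeta^{(k)}|\le(2d^2/|J|)^kA$ on $[a-1,b+1]$.
\end{lemma}
\begin{proof}
The last sentence follows from the triangle inequality and from Markov's inequality for the derivative of a polynomial. By the case $k=1$, some $|P_\zeta|$ is at least $A/2$ on a subinterval of length $|J|/(4d^2)$, and hence at $|J|/(8d^2)$ or more points of $J$. The diagonal terms of $\sum_J|u|^2$ therefore contribute at least $A^2|J|/(32d^2)$.

Distinct roots satisfy $|\zeta-\zeta'|\ge4/d^2$, so the partial sums of $(\zeta\overline{\zeta'})^n$ are bounded by $d^2/2$. On $[a,b]$ the function $P_\zeta\overline{P_{\zeta'}}$ is bounded by $A^2$ and has total variation at most $4d^2A^2$. Summation by parts bounds each of the at most $d^2$ cross terms by $3d^4A^2$. Thus
\[
\sum_{n\in J}|u(n)|^2\ge A^2\Big(\frac{|J|}{32d^2}-3d^6\Big)\ge\frac{A^2|J|}{64d^2}.\qedhere
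\]
\end{proof}

\section{Near aliasing}\label{sec:alias}

The phases of two signals of order $m$ differ, modulo one, by an element of $\cP$. We call a small element of $\cP$ a \emph{near alias}. Small polynomials are the obvious examples. Another is $(-1)^n2^{-m-1}$, whose difference of order $m+1$ is $\pm1$. Every prime supplies examples of this kind.

\begin{lemma}\label{lem:fleck}
Let $p$ be prime and let $a,k$ be positive integers with $(p-1)(a+k-1)\le m+1$. If $v$ is an integer sequence and $\Psi_p(S)^kv=0$, then $p^{-a}v\in\cP$.
\end{lemma}
\begin{proof}
We have $(z-1)^{p-1}=\Psi_p(z)+pH(z)$ for some $H\in\ints[z]$. When the right hand side is raised to the power $a+k-1$, each term of the binomial expansion is divisible by $\Psi_p^k$ or by $p^a$. So $p^a$ divides every value of $\Delta^{m+1}v$.
\end{proof}

To count these sequences we use the following estimate, proved in Appendix~\ref{app:primes}. As $x\to\infty$,
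\begin{equation}\label{eq:primesum}
\sum_q\varphi(q)\Big\lfloor\frac{x}{\varphi(q)}+\frac12\Big\rfloor=\Big(\frac{\pi^2}{4}+o(1)\Big)\frac{x^2}{\log x},
\end{equation}
whether $q$ runs over the primes or over the prime powers.

We now define a space $V_-=V(G_-)$. If $\tau<\sqrt\ell$, let $G_-=(z-1)^{m+1}$. Otherwise let
\[
G_-=(z-1)^{m+1}\prod_{p\ge\tau/\log\tau}\Psi_p^{k_p},\qquad
k_p=\Big\lfloor\frac{x}{p-1}+\frac12\Big\rfloor,\qquad
x=\frac{\tau\log(\tau/\log\tau)}{1+14\alpha},
\]
the product being over primes.

\begin{proposition}[Construction]\label{prop:minus}
We have $(1-o(1))(1+14\alpha)^{-2}D\le\deg G_-\le(1+o(1))D$. The space $V_-$ is spanned by the polynomials of order at most $m$ together with the restrictions of at most $M^4$ elements of $\cP$, each of norm at most $M^{-5}$. Consequently every vector in $V_-$ is within distance $1/M$ of a vector in $V_-$ that is the restriction of an element of $\cP$.
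\end{proposition}
\begin{proof}
If $\tau<\sqrt\ell$, then $D=(1+o(1))(m+1)$ and there is nothing to prove. Suppose that $\tau\ge\sqrt\ell$, so that $x\le m+1=M$. Each term of \eqref{eq:primesum} is at most $2x$, so the primes below $\tau/\log\tau$ would contribute only $O(\tau^2)$. The estimate for $\deg G_-$ follows.

Fix a prime in the product with $k=k_p\ge1$. Then $(k-\frac12)(p-1)\le x$, and so $p\le2x+1\le M^2$. Put $a=\lfloor(m+1)/(p-1)\rfloor-k+1$. Since $\tau\log p\ge(1+14\alpha)x$,
\[
a\log p\ge\frac{\ell\tau\log p}{p-1}-k\log p\ge(k-\tfrac12)(\ell+14L)-2kL\ge(k-\tfrac12)\ell+5L.
\]
In particular $a\ge1$. The real solutions of $\Psi_p(S)^kv=0$ have the basis
\[
v(n)=n^i\big(\mathbf 1[n\equiv s\bmod p]-\mathbf 1[n\equiv0\bmod p]\big),\qquad 0\le i<k,\quad 1\le s<p.
\]
These are integer sequences of norm at most $N^{k-1/2}$. By Lemma~\ref{lem:fleck} each $p^{-a}v$ lies in $\cP$, and its norm is at most $M^{-5}$. Over all primes there are at most $2x(2x+1)\le M^4$ such sequences. For the last assertion, write a vector of $V_-$ as a polynomial plus a real combination of them, and round the coefficients of the combination to integers.
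\end{proof}

Let $\cU$ be the set of restrictions of elements of $\cP$ that lie in $[-\frac12,\frac12]^N$. It contains every possible vector of phase errors of an estimator that returns a polynomial of order at most $m$. The next proposition shows that, when $\alpha$ is small, the construction has missed very little.

\begin{proposition}[Classification]\label{prop:plus}
There is an absolute constant $\alpha_0\in(0,\frac1{40}]$ such that, if $\alpha\le\alpha_0$, there is a linear space $V_+$ with $V_-\subseteq V_+\subseteq\reals^N$ and the following properties.
\begin{enumerate}
\item Every $u\in\cU$ with $\|u\|\le M^2$ belongs to $V_+$.
\item Every $u\in V_+$ satisfies $\max_n|u_n|\le8M^6N^{-1/2}\|u\|$.
\item $\dim V_+\le(1+O(\alpha)+o(1))D$.
\end{enumerate}
\end{proposition}

The proof is in Section~\ref{sec:class}. We write $\Pi_\pm$ for the orthogonal projections onto $V_\pm$. The two propositions give
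\begin{equation}\label{eq:dims}
\dim V_\pm=(1+O(\alpha)+o(1))D\qquad\text{when }\alpha\le\alpha_0.
\end{equation}

\section{Estimation at high order}\label{sec:results}

The \emph{risk} of an estimator is the supremum of the expectation of \eqref{eq:loss} over polynomials $y$ of order at most $m$. Let $R^*$ be the infimum of the risk over all estimators. These may use the noise distribution and need not return a polynomial.

Put $\Phi_n=\angle Z_n/2\pi\in[-\frac12,\frac12)$ and $\Theta_n=\angle Y_n/2\pi=\fr{y(n)+\Phi_n}$. Among polynomials $\widehat y$ of order at most $m$, the LSU estimator minimises $\sum_n\fr{\Theta_n-\widehat y(n)}^2$, and the least squares estimator maximises $\operatorname{Re}\sum_nY_ne^{-2\pi j\widehat y(n)}$. Ties may be broken by any measurable rule. Call the two risks $R_{\rm LSU}$ and $R_{\rm LS}$.

The distribution of $Z_n$ does not depend on $N$ or $m$. We use two conditions on it.
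\begin{itemize}
\item[(A)] On $[-\frac12,\frac12)$ the function $t\mapsto\E\fr{\Phi_1-t}^2$ has its unique minimum, $\sigma^2$, at $t=0$. Also $\Phi_1$ has a density $f$ such that $f(\fr x)$ is continuous at $-\frac12$, and $h=f(-\frac12)<1$.
\item[(B)] For small $t$ the law of $e^{2\pi jt}Z_1$ has a density $\mathcal L_t$ with respect to the law of $Z_1$, and $\E(\mathcal L_t(Z_1)-1)^2/t^2\to I\in(0,\infty)$ as $t\to0$.
\end{itemize}
Condition (A) is exactly the hypothesis of the central limit theorem in \cite{MQCMV}. By \emph{Gaussian noise} we mean that $Z_n=\rho+X_n$, with $\rho>0$ and $X_n$ circularly symmetric complex normal of variance $\sigma_c^2>0$. In this case (A) holds \cite[Sec.~4]{MQCMV}. The expectation in (B) equals $\exp(2\rho^2|e^{2\pi jt}-1|^2/\sigma_c^2)-1$, so (B) holds with $I=8\pi^2\rho^2/\sigma_c^2$.

\begin{theorem}\label{thm:sharp}
Let $m=m(N)$ satisfy $\log(m+1)=o(\log N)$, and let $D$ be given by \eqref{eq:D}.
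\begin{enumerate}
\item (Lower bound) Under (B), $R^*\ge(1-o(1))D/I$.
\item (Unwrapping) Under (A),
\[
R_{\rm LSU}=(1+o(1))\frac{\sigma^2}{(1-h)^2}\,D.
\]
Moreover, uniformly in $y$, the vector of errors $\widehat u_n=\fr{\widehat y(n)-y(n)}$ satisfies
\[
\E\big\|\widehat u-(1-h)^{-1}\Pi_-\Phi\big\|^2=o(D),\qquad\Phi=(\Phi_1,\dots,\Phi_N).
\]
\item (Minimax risk) In Gaussian noise, both $R^*$ and $R_{\rm LS}$ equal
\[
(1+o(1))\frac{\sigma_c^2}{8\pi^2\rho^2}\,D.
\]
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:order}
There is an absolute constant $c_0>0$, and there are $c,C,N_0>0$ depending only on the noise, such that the following hold for $N\ge N_0$.
\begin{enumerate}
\item Under (B), $R^*\ge c\min(D,N)$ for every $m\ge0$.
\item Under (A), $R_{\rm LSU}\le CD$ for $m\le N^{c_0}$, and $R_{\rm LSU}\le C(m+1)^2\log N$ for every $m\ge0$.
\end{enumerate}
\end{theorem}

The second part of Theorem~\ref{thm:sharp} says that the LSU estimator still behaves like a linear regression. Its regressors, however, are all of $V_-$, and include periodic sequences that appear nowhere in the model.

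If $(m+1)\log\log N/\log^2N\to\kappa\in[0,\infty]$, then
\[
\frac{D}{m+1}\to1+\frac{\pi^2}{4}\kappa.
\]
So, within the range of Theorem~\ref{thm:sharp}, the formula $(m+1)\sigma^2/(1-h)^2$ suggested by \cite{MQCMV} is asymptotically correct if and only if $m=o(\log^2N/\log\log N)$. In Gaussian noise the same condition decides whether any estimator has risk asymptotic to the Cram\'er--Rao bound. The failure at higher orders therefore cannot be repaired by a different method of unwrapping.

Now suppose that both (A) and (B) hold. For $m=\lfloor N^a\rfloor$ with $0<a\le c_0$, Theorem~\ref{thm:order} shows that $R^*$ and $R_{\rm LSU}$ are of order $m^2/\log N$. It also shows that the error per sample of the LSU estimator tends to zero if $m=o(\sqrt{N/\log N})$, while $R^*/N$ stays away from zero if $m\ge\sqrt{N\log N}$.

\section{Proof of the lower bounds}\label{sec:lower}

Assume (B). Let $\lambda_n\in[0,1]$ be the $n$th diagonal element of $\Pi_-$, so that $\sum_n\lambda_n=\dim V_-$. We shall prove that
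\begin{equation}\label{eq:lower}
R^*\ge\sum_{n=1}^N\frac{\lambda_n}{I+o(1)+4\pi^2\lambda_n}.
\end{equation}
Since $\alpha\le1$, this and Proposition~\ref{prop:minus} give the first part of Theorem~\ref{thm:order} for $m<N$. Larger $m$ follow because $R^*$ is nondecreasing in $m$ and $D\ge N$ at $m=N-1$. If $\alpha\to0$, the second part of Proposition~\ref{prop:plus} gives $\max_n\lambda_n\le64M^{12}/N\to0$. The first part of Theorem~\ref{thm:sharp} then follows from \eqref{eq:dims}.

To prove \eqref{eq:lower}, draw $y(n)=\sum_{k=0}^m\theta_k\binom nk$ with the $\theta_k$ independent and uniform on $[0,1)$. Modulo one, adding an element of $\cP$ to $y$ merely translates the $\theta_k$ modulo one, and so preserves the distribution of $y$. Fix an estimator and an index $n$ with $\lambda_n>0$. Put $\epsilon=\widehat y_n-y(n)$ and $R_n=\E\fr\epsilon^2$, the expectation now including $y$.

Let $\delta=M^{-1/2}$, and let $w$ be the $n$th column of $\Pi_-$ scaled to have norm $\delta$. Then $w_n=\delta\sqrt{\lambda_n}$. By Proposition~\ref{prop:minus} there is $v\in V_-$, the restriction of an element of $\cP$, with $\|v-w\|\le1/M$. Because $v-w\in V_-$, we have $|v_n-w_n|\le\sqrt{\lambda_n}/M$. So, uniformly in $n$,
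\[
\|v\|=(1+o(1))\delta,\qquad v_n=(1+o(1))\delta\sqrt{\lambda_n}.
\]
Put $\mathcal L=\prod_i\mathcal L_{v_i}(Z_i)$. By independence and (B),
\[
\E(\mathcal L-1)^2\le\exp\big((I+o(1))\|v\|^2\big)-1=(I+o(1))\delta^2.
\]

Weighting by $\mathcal L$ replaces the observations by those generated from $y+v$. As $y+v$ has the same distribution as $y$ modulo one, $\E[\mathcal L\sin2\pi\epsilon]=\E\sin2\pi(\epsilon+v_n)$. Expanding the right hand side gives
\[
\sin(2\pi v_n)\,\E\cos2\pi\epsilon=\E[(\mathcal L-1)\sin2\pi\epsilon]+(1-\cos2\pi v_n)\,\E\sin2\pi\epsilon.
\]
Now $\E\cos2\pi\epsilon\ge1-2\pi^2R_n$, $\E\sin^22\pi\epsilon\le4\pi^2R_n$ and $1-\cos2\pi v_n=O(\delta^2)$. Applying the Cauchy--Schwarz inequality and dividing by $2\pi\delta$, we obtain
\[
(1-2\pi^2R_n)\sqrt{\lambda_n}\le\sqrt{(I+o(1))R_n}.
\]
Hence $\lambda_n(1-4\pi^2R_n)\le(I+o(1))R_n$. This follows by squaring if the left hand side above is nonnegative, and is trivial otherwise. Solve for $R_n$ and sum over $n$. The risk is at least its average over $y$, and \eqref{eq:lower} is proved.

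\section{Proof of the upper bounds}\label{sec:upper}

We treat the two estimators together. For each, the error vector $\widehat u$ minimises over $\cU$ a function
\[
Q(u)=\sum_{n=1}^Ng_n(u_n),
\]
where $g_n$ has period one, is determined by $Z_n$, and satisfies $g_n(0)=0$. There are a constant $\gamma>0$ and random variables $K_n,\xi_n$, also determined by $Z_n$, such that:
\begin{itemize}
\item[(a)] $g_n$ is $K_n$-Lipschitz, $|\xi_n|\le K_n/2$, $\E\xi_n=0$ and $\E e^{cK_n^2}<\infty$;
\item[(b)] $\E g_n(t)\ge ct^2$ for $|t|\le\frac12$, and $\E g_n(t)/t^2\to\gamma$ as $t\to0$;
\item[(c)] $\omega_n(t)=g_n(t)+2\xi_nt$ satisfies $\E\omega_n(t)^2=O(|t|^3)$ as $t\to0$.
\end{itemize}

For the LSU estimator under (A), take $g_n(t)=\fr{\Phi_n-t}^2-\Phi_n^2$. When $|t|\le\frac12$,
\[
g_n(t)=-2\Phi_nt+t^2-2\max(|\Phi_n-t|-\tfrac12,0).
\]
By the continuity of $f$ at the wrapping point, the subtracted term has mean $ht^2+o(t^2)$ and second moment $O(|t|^3)$ as $t\to0$. Since $\E g_n\ge0$, it follows that $\E\Phi_n=0$. Also $\E g_n(t)$ is continuous, and positive for $0<|t|\le\frac12$. So (a)--(c) hold with $K_n=1$, $\xi_n=\Phi_n$ and $\gamma=1-h$.

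For the least squares estimator in Gaussian noise, take
\[
g_n(t)=(1-\cos2\pi t)\operatorname{Re}Z_n-(\sin2\pi t)\operatorname{Im}Z_n.
\]
Then (a)--(c) hold with $K_n=2\pi|Z_n|$, $\xi_n=\pi\operatorname{Im}Z_n$ and $\gamma=2\pi^2\rho$. The quantity $\beta=\E\xi_1^2/\gamma^2$ equals $\sigma^2/(1-h)^2$ in the first case and $1/I$ in the second.

Put $\xi=(\xi_1,\dots,\xi_N)$ and $w_\pm=\Pi_\pm\xi/\gamma$. We need two lemmas.

\begin{lemma}\label{lem:crude}
For every $x>0$, $\Pr\{\|\widehat u\|^2\ge x\}\le\exp(C(m+1)^2\ell-cx)$.
\end{lemma}

\begin{lemma}\label{lem:quad}
Suppose that $\alpha\le\alpha_0$. With probability at least $1-e^{-cM^4}$, we have $\|w_+\|\le M^2-1$ and
\[
\Big|Q(u)-\gamma\big(\|u-w_+\|^2-\|w_+\|^2\big)\Big|\le o(1)(\|u\|^2+1)
\]
for all $u\in V_+$ with $\|u\|\le M^2$. The factor $o(1)$ is not random.
\end{lemma}

Integrating Lemma~\ref{lem:crude} gives $\E\|\widehat u\|^2\le C(m+1)^2\ell$, a bound that is trivial when $m\ge N$. This is the last assertion of Theorem~\ref{thm:order}.

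Now let $\alpha\le\alpha_0$. Since $(m+1)^2\ell\le M^3$, there is an event of probability at least $1-e^{-cM^4}$ on which $\|\widehat u\|\le M^2$ and the conclusions of Lemma~\ref{lem:quad} hold. On this event $\widehat u\in V_+$ by Proposition~\ref{prop:plus}. Let $v\in V_-$ be the approximation to $w_-$ given by Proposition~\ref{prop:minus}. Then $\|v\|\le\|w_+\|+1\le M^2$. The second part of Proposition~\ref{prop:plus} shows that all $|v_n|<\frac12$, so $v\in\cU$. Therefore $Q(\widehat u)\le Q(v)$, and Lemma~\ref{lem:quad} gives
\[
\|\widehat u-w_+\|^2\le\|v-w_+\|^2+o(1)\big(\|\widehat u\|^2+\|v\|^2+1\big).
\]
Using $\|\widehat u\|^2\le2\|\widehat u-w_+\|^2+2\|w_+\|^2$ and $\|v-w_-\|\le1/M$, we find that
\[
\|\widehat u-w_+\|^2\le3\|w_+-w_-\|^2+o(1)\big(\|w_+\|^2+1\big).
\]

We have $\E\|\widehat u-w_+\|^4=O(N^2)$ and $M\ge\log N$. By the Cauchy--Schwarz inequality, the complementary event contributes $o(1)$ to $\E\|\widehat u-w_+\|^2$. Also
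\[
\E\|w_\pm\|^2=\beta\dim V_\pm,\qquad \E\|w_+-w_-\|^2=\beta(\dim V_+-\dim V_-).
\]
From \eqref{eq:dims} we conclude that
\[
\E\|\widehat u-w_-\|^2=(O(\alpha)+o(1))D,\qquad\E\|w_-\|^2=(1+O(\alpha)+o(1))\beta D.
\]
None of these estimates depends on $y$. They give $R_{\rm LSU}\le CD$ for $m\le N^{c_0}$, with $c_0=\alpha_0/2$. When $\alpha\to0$ they give $\E\|\widehat u\|^2=(1+o(1))\beta D$. This proves the second part of Theorem~\ref{thm:sharp} and, together with the lower bound, the third. Lemma~\ref{lem:quad} is proved in Appendix~\ref{app:quad}, and we now prove Lemma~\ref{lem:crude}.

\begin{proof}[Proof of Lemma~\ref{lem:crude}]
We use Hoeffding's inequality in its sub-Gaussian form \cite[Sec.~2.6]{Ve}: if $T_1,\dots,T_N$ are independent and $|T_n|\le a_nK_n$ for constants $a_n$, then
\begin{equation}\label{eq:hoeff}
\Pr\Big\{\Big|\sum_n(T_n-\E T_n)\Big|\ge s\Big\}\le2\exp\Big(-cs^2\big/\sum_na_n^2\Big).
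\end{equation}
We may assume that $x$ exceeds a large constant and that $x\le N$. Each $u\in\cU$ is congruent modulo one to $\sum_k\theta_k\binom nk$ with $\theta_k\in[0,1)$. Round each $\theta_k$ down to a multiple of $N^{-m-3}$ and reduce the resulting values modulo one. This gives one of at most $N^{(m+1)(m+3)}$ vectors $u^*\in\cU$, and $|\fr{u_n-u_n^*}|\le N^{-2}$ for every $n$.

Outside an event of probability $e^{-N}$ all $K_n\le N$, and then rounding changes both $Q(u)$ and $\|u\|^2$ by at most $1$. As $Q(\widehat u)\le Q(0)=0$, the event $\|\widehat u\|^2\ge x$ then requires some $u^*$ with $\|u^*\|^2\ge x-1$ and $Q(u^*)\le1$. For each such $u^*$ we have $\E Q(u^*)\ge c\|u^*\|^2$, so \eqref{eq:hoeff} with $a_n=|u_n^*|$ bounds the probability by $2e^{-cx}$. A union bound completes the proof.
\end{proof}

\section{Proof of the classification}\label{sec:class}

We prove Proposition~\ref{prop:plus} in three steps. We first show that a near alias has the form \eqref{eq:quasi}. We then derive an inequality for the degrees of the $P_\zeta$, and finally solve that inequality. Let $F$ be the polynomial of Lemma~\ref{lem:F}. Since $\alpha\le\frac1{40}$, we have $N\ge M^{40}$.

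\begin{lemma}\label{lem:rec}
Every $u\in\cU$ with $\|u\|\le M^2$ is the restriction of a sequence $w\in\cP$ that satisfies $F(S)w=0$ and has the form \eqref{eq:quasi} with roots of unity of order less than $d$.
\end{lemma}
\begin{proof}
Regard $u$ as a sequence in $\cP$. At most $M^4d^2=M^{10}$ indices in $\{1,\dots,N\}$ have $|u(n)|\ge1/d$. So there is a run $J$ of at least $N/(2M^{10})\ge192d^8$ consecutive indices on which $|u|<1/d$.

For $1\le a\le d$, the polynomial $F(z^a)$ is divisible by $(z-1)^{m+1}$ in $\ints[z]$. Hence $F(S^a)u$ is integer valued. When $n$ and $n+a\deg F$ both lie in $J$, its value at $n$ has magnitude less than one, and so is zero.

By the case $a=1$, there is a solution $w$ of $F(S)w=0$ on $\ints$ that agrees with $u$ on $J$. For each $a\le d$, the sequence $F(S^a)w$ solves the same recurrence and vanishes at $|J|-d^2\ge d$ consecutive points. It therefore vanishes identically. Write $w(n)=\sum_\zeta\zeta^nP_\zeta(n)$ with distinct nonzero complex $\zeta$ and nonzero $P_\zeta$. For each $\zeta$ that occurs, $\zeta,\zeta^2,\dots,\zeta^d$ must all be roots of $F$. Two of them coincide because $\deg F<d$. So $\zeta$ is a root of unity of order less than $d$.

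It remains to extend the agreement from $J$ to $\{1,\dots,N\}$. The sequence $F(S)(w-u)$ is integer valued, the first and last coefficients of $F$ are $\pm1$, and $w-u$ vanishes on $J$. Hence $w-u$ is integer valued everywhere, and in particular $w\in\cP$. Let $J'\supseteq J$ be the longest run in $\{1,\dots,N\}$ on which $w=u$. If an index $n\in\{1,\dots,N\}$ lay just outside $J'$, Lemma~\ref{lem:orth} would give
\[
|w(n)|\le8d^2|J'|^{-1/2}M^2<\tfrac12.
\]
Since $|u(n)|\le\frac12$, the integer $w(n)-u(n)$ would be zero, contradicting the choice of $J'$.
\end{proof}

Let $w$ be as in Lemma~\ref{lem:rec}. The monic rational polynomial of least degree that annihilates the integer sequence $\Delta^{m+1}w$ has the form $\prod_{q<d}\Psi_q^{e_q}$, and it divides $F/(z-1)^{m+1}$. Put $\nu_1=m+1+e_1$ and $\nu_q=e_q$ for $q\ge2$, with $\nu_q=0$ for $q\ge d$. Then $G_w=\prod_q\Psi_q^{\nu_q}$ annihilates $w$ and divides $F$. Call $q$ \emph{active} if $q\ge2$ and $\nu_q\ge1$, or if $q=1$ and $\nu_1>m+1$.

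\begin{lemma}\label{lem:key}
For every active $q$,
\begin{equation}\label{eq:key}
(1-18\alpha)\,\ell\,\varphi(q)(\nu_q-\tfrac12)\le\sum_{r|q}\Lambda(r)\varphi(q/r)\nu_{q/r}+\varphi(q)\sum_{r<d}\Lambda(r)\nu_{qr}.
\end{equation}
\end{lemma}
\begin{proof}
Let $v=(G_w/\Psi_q)(S)w$. As $q$ is active, $G_w/\Psi_q$ is a multiple of $(z-1)^{m+1}$ in $\ints[z]$, so $v$ is integer valued. It is nonzero by minimality, and $\Psi_q(S)v=0$. Thus $v(n)=\sum_\zeta c_\zeta\zeta^n$, the sum being over the primitive $q$th roots of unity. The numbers $qc_\zeta=\sum_{n=0}^{q-1}v(n)\zeta^{-n}$ are the images of one nonzero algebraic integer under the embeddings of the $q$th cyclotomic field. Hence
\begin{equation}\label{eq:norm}
\prod_\zeta|qc_\zeta|\ge1.
\end{equation}

Put $k=\nu_q-1$. We have $\deg P_\zeta\le k$, so $P_\zeta^{(k)}$ is a constant and $(S-\zeta)^k$ maps $\zeta^nP_\zeta(n)$ to $\zeta^{n+k}P_\zeta^{(k)}$. It follows that
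\[
c_\zeta=\zeta^kP_\zeta^{(k)}\,\Psi_q'(\zeta)^k\prod_{q'\ne q}\Psi_{q'}(\zeta)^{\nu_{q'}}.
\]
Lemma~\ref{lem:orth}, with $J=\{1,\dots,N\}$, gives $|P_\zeta^{(k)}|\le(2d^2/N)^k\,8dM^2N^{-1/2}$. Differentiating $z^q-1$ shows that $\Psi_q'(\zeta)$ divides $q$ in $\ints[\zeta]$, so $\prod_\zeta|\Psi_q'(\zeta)|\le q^{\varphi(q)}$. Insert these bounds in \eqref{eq:norm}, use $q<d$, and take logarithms:
\[
\varphi(q)\Big((k+\tfrac12)\ell-k\log(2d^3)-\log(8d^2M^2)\Big)\le\sum_{q'\ne q}\nu_{q'}\log|\operatorname{Res}(\Psi_q,\Psi_{q'})|.
\]
The two subtracted terms total at most $(10k+9)L\le18(k+\frac12)L$. The lemma follows from \eqref{eq:res}.
\end{proof}

Let $G_+$ be the least common multiple of the $G_w$, taken over all $w$ that arise in Lemma~\ref{lem:rec}, and put $V_+=V(G_+)$. Then $(z-1)^{m+1}$ divides $G_+$, and $G_+$ divides $F$. The first property in Proposition~\ref{prop:plus} holds by construction, and the second follows from Lemma~\ref{lem:orth}. The first property also shows that $V_+$ contains the small spanning vectors of Proposition~\ref{prop:minus}, so $V_-\subseteq V_+$.

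From now on $\nu_q$ denotes the exponent of $\Psi_q$ in $G_+$, which is the maximum of the previous exponents over $w$. Inequality \eqref{eq:key} still holds for every active $q$, because we may apply it to a $w$ attaining that maximum and its right hand side is nondecreasing in all the exponents. The next lemma completes the proof.

\begin{lemma}
If $\alpha\le\alpha_0$ and $\alpha_0$ is a sufficiently small absolute constant, then $\deg G_+\le(1+O(\alpha)+o(1))D$.
\end{lemma}
\begin{proof}
Put $b_q=\varphi(q)\nu_q$, so that $\deg G_+=\sum_qb_q$. For active $q$ we have $\nu_q-\frac12\ge\nu_q/2$, and \eqref{eq:key} gives
\begin{equation}\label{eq:b}
\frac{\ell}{4}\,b_q\le\sum_{r|q}\Lambda(r)b_{q/r}+\sum_{r<d}\frac{\Lambda(r)}{\varphi(r)}b_{qr}.
\end{equation}
By \eqref{eq:cheb}, every active $q$ has $b_q\le O(\alpha)\max_sb_s$. If $\alpha_0$ is small, the maximum cannot be attained at an active index. It is therefore attained at $q=1$, and this index is not active. Thus
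\[
b_1=m+1,\qquad b_q=O(\alpha(m+1))=O(\tau L)\quad(q\ge2).
\]
Substitute these bounds into \eqref{eq:key}, treating the term $r=q$ of the first sum separately. For active $q$ we obtain
\begin{equation}\label{eq:refined}
(1-18\alpha)\varphi(q)(\nu_q-\tfrac12)\le\tau\Lambda(q)+O(\alpha\tau L).
\end{equation}

Next let $T=\sum_{q\ge2}\nu_q$. Divide \eqref{eq:key} by $\varphi(q)$ and sum over active $q$. This gives
\[
\frac\ell4\,T\le\sum_s\nu_s\Big(\sum_{r<d}\frac{\Lambda(r)}{\varphi(r)}+\log s\Big)=O(L)(m+1+T),
\]
and so $T=O(\tau L)$ when $\alpha_0$ is small.

Suppose that $\tau<\sqrt\ell$. Then $L=O(\log\ell)$. Every active $q$ has $\varphi(q)\le b_q=O(\tau L)$, so
\[
\sum_{q\ge2}b_q=O(\tau L)\,T=O\big((m+1)\tau L^2/\ell\big)=o(m+1),
\]
which proves the lemma in this case. We may now assume that $\tau\ge\sqrt\ell$. Then $M=\tau\ell\le\tau^3$, and so $L\le3\log\tau$.

An active prime power satisfies $q\le2\varphi(q)=O(\tau\log\tau)$, and hence $\Lambda(q)\le(1+o(1))\log\tau$. By \eqref{eq:refined}, $\nu_q\le\lfloor x/\varphi(q)+\frac12\rfloor$ for a common value $x=(1+O(\alpha)+o(1))\tau\log\tau$. According to \eqref{eq:primesum}, the prime powers contribute at most
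\[
(1+O(\alpha)+o(1))\frac{\pi^2}{4}\tau^2\log\tau
\]
to $\deg G_+$.

Finally, let $U$ be the sum of $b_q$ over the active $q$ that are not prime powers. By \eqref{eq:refined} each of them has $\varphi(q)\le B$, where $B=O(\alpha\tau L)$. Sum \eqref{eq:b} over these $q$. In the first sum on the right, a nonzero term has $s=q/r\ge2$ and $\varphi(r)\le B/\varphi(s)$. In the second, $qr$ is again not a prime power. So \eqref{eq:cheb} gives
\[
\frac\ell4\,U\le\sum_{s\ge2}b_s\sum_{\varphi(r)\le B/\varphi(s)}\Lambda(r)+3LU=O(BT)+3LU.
\]
Therefore $U=O(BT/\ell)=O(\alpha^2\tau^2\log\tau)$. Adding the contributions of $q=1$, the prime powers and the remaining $q$ proves the lemma.
\end{proof}

\section{Conclusion}

For fixed noise satisfying our conditions and $m\le N^{o(1)}$, a polynomial phase signal behaves like a linear model of dimension $D$. The error formula that comes from the fixed order theory is correct for $m=o(\log^2N/\log\log N)$ and at no higher order in this range. In Gaussian noise the resulting loss is unavoidable, including its constant.

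Two questions remain open. For $m=N^a$ with small fixed $a>0$ we have found the order of the minimax risk but not its constant. The proof suggests that composite periods contribute there. For $N^{c_0}<m\le\sqrt{N/\log N}$ our upper and lower bounds differ by a factor of order $\log^2N$. As a result, the largest order at which the error per sample can tend to zero is located only between $\sqrt{N/\log N}$ and $\sqrt{N\log N}$, up to constants.

\appendix

\section{A sum over primes}\label{app:primes}

We prove \eqref{eq:primesum}. Let $E(t)$ be the sum of $\varphi(q)$ over the primes, or the prime powers, with $\varphi(q)\le t$. Proper prime powers contribute $O(t^{3/2}\log t)$, so in both cases the prime number theorem gives $E(t)\sim t^2/(2\log t)$. Also $E(t)=O(t^2)$ for all $t>0$. The sum in \eqref{eq:primesum} equals
\[
\sum_{k\ge1}E\Big(\frac{x}{k-1/2}\Big).
\]
The terms with $k>\sqrt x$ total $O(x^{3/2})$, and each other term is $O(x^2/(k^2\log x))$. By dominated convergence, the sum divided by $x^2/\log x$ tends to
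\[
\sum_{k\ge1}\frac{2}{(2k-1)^2}=\frac{\pi^2}{4}.
\]

\section{A uniform quadratic approximation}\label{app:quad}

We prove Lemma~\ref{lem:quad}. Recall that $\dim V_+<d=M^3$, $N\ge M^{40}$ and $M\ge\log N$. The unit sphere of $V_+$ has a $\frac12$-net with at most $5^d$ points, and $\|\Pi_+\xi\|$ is at most twice the largest inner product of $\xi$ with a point of the net. By \eqref{eq:hoeff},
\[
\Pr\{\|w_+\|>M^2-1\}\le2\cdot5^de^{-cM^4}.
\]

Let $\mathcal B$ be the ball of radius $M^2$ in $V_+$. For $u\in\mathcal B$, Proposition~\ref{prop:plus} gives $|u_n|\le\eta$, where $\eta=8M^{-12}$. Since $\sum_n\xi_nu_n$ is the inner product of $\gamma w_+$ and $u$,
\[
Q(u)-\gamma\big(\|u-w_+\|^2-\|w_+\|^2\big)=\sum_n\omega_n(u_n)-\gamma\|u\|^2.
\]
Put $\widetilde\omega_n=\omega_n\mathbf 1[K_n\le M^2]$. Outside an event of probability $CNe^{-cM^4}$, we have $\widetilde\omega_n=\omega_n$ for all $n$. Note that $\E\omega_n=\E g_n$ and $|\omega_n(t)|\le2K_n|t|$. Properties (a) and (b) therefore give, uniformly on $\mathcal B$,
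\[
\sum_n\E\widetilde\omega_n(u_n)=(\gamma+o(1))\|u\|^2+o(1).
\]

It remains to bound $W(u)=\sum_n\big(\widetilde\omega_n(u_n)-\E\widetilde\omega_n(u_n)\big)$. Its terms are independent, centred and bounded by $4M^2\eta=O(M^{-10})$. By (c), their variances total $O(\eta\|u\|^2)=O(M^{-8})$. Bernstein's inequality \cite[Sec.~2.8]{Ve} gives, for each $u\in\mathcal B$,
\[
\Pr\{|W(u)|>1/M\}\le2\exp\Big(-\frac{cM^{-2}}{M^{-8}+M^{-11}}\Big)\le2e^{-cM^6/2}.
\]
The ball $\mathcal B$ has a $(1/N)$-net with at most $(3M^2N)^d\le e^{2M^4}$ points. The function $W$ is $4M^2\sqrt N$-Lipschitz, so it changes by at most $1/M$ between a point of $\mathcal B$ and the nearest point of the net. Hence $\sup_{\mathcal B}|W|\le2/M$ outside an event of probability $2\exp(2M^4-cM^6/2)$. After decreasing $c$, the three exceptional probabilities total at most $e^{-cM^4}$, and the lemma follows.

\end{document}
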